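# Online Nonstochastic Control with Adversarial Constraints: A Sharp Threshold for Logarithmic Violation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online control of a known linear system under adversarial disturbances, costs and constraints. For general convex costs, Liu, Yang and Ying obtained $\tilde O(T^{2/3})$ regret and hard violation, and later results on constrained learning with memory give $\tilde O(\sqrt T)$ for both. We show that a Slater margin $\delta$ allows $O(\sqrt{T/\delta})$ regret, $O(\log T)$ hard violation and $O(1)$ soft violation simultaneously. The regret level $\sqrt{T/\delta}$ is a threshold, sharp up to constants: for regret budgets $R$ between $\sqrt T$ and this level, the optimal hard violation is $\Theta(T/R)$. Robustly feasible static constraints can be enforced exactly at the price of one more logarithm, and the exponents of both logarithmic bounds are optimal. For strongly convex costs we obtain $O(\log^2T)$ regret and hard violation with no margin and no stochastic assumption.

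## 1 Introduction

An online controller often learns its constraints only after acting. Liu, Yang and Ying [1] modeled this situation for the system
$$x_{t+1}=Ax_t+Bu_t+w_t,$$
with adversarial disturbances $w_t$, costs $c_t$ and constraints $d_t$, and a static constraint $l$. Their COCA algorithms keep the *soft* violation $\sum_t d_t$ bounded under Slater's condition. Their bounds on the *hard* violation $\sum_t d_t^+$ grow polynomially in $T$, as do all later worst-case bounds that we know of for this problem at $\tilde O(\sqrt T)$ regret.

Hard violation has two sources. A new constraint may rule out the current policy. In addition, every change of policy causes a transient, which can violate a constraint that both the old and the new policy satisfy. We show that the first source costs only a logarithm. The second can be absorbed by a Slater margin exactly when the regret budget exceeds a threshold. Our contributions are as follows (see also Table 1).

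- **Convex costs.** Given a budget $R\in[\sqrt T,T]$, one deterministic algorithm has regret $O(R)$ and hard violation $O(T/R)$. If the instance has margin $\delta\gtrsim T/R^2$, its hard violation is $O(\log T)$ and its soft violation is $O(1)$ on every prefix. It does not need to know $\delta$ (Theorem 1).
- **Static constraints.** Against robustly safe policies, we get $l(x_t,u_t)\le0$ in every round, with $O(\log^2T)$ hard violation of the adversarial constraints (Theorem 2).
- **Strongly convex costs.** Regret and hard violation are both $O(\log^2T)$, under adversarial disturbances and without a margin (Theorem 3).
- **Lower bounds.** If $\delta\lesssim T/R^2$, every controller with regret $R$ has hard violation $\Omega(T/R)$ (Theorem 5). The exponents of the logarithms in Theorems 1 and 2 cannot be lowered uniformly over systems (Theorem 6).

| Result | Costs | Margin | Regret | Soft vio. | Hard vio. |
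|---|---|---|---|---|---|
| COCA-Soft [1] | convex | constant | $\tilde O(\sqrt T)$ | $O(1)$ | no bound |
| COCA-Hard [1] | convex | none | $\tilde O(T^{2/3})$ | $\tilde O(T^{2/3})$ | $\tilde O(T^{2/3})$ |
| COCA-Best2Worlds [1] | strongly convex, i.i.d. noise | constant | $\tilde O(\sqrt T)$ | $O(1)$ | $\tilde O(\sqrt T)$ |
| [4], memory $O(\log T)$ | convex | none | $\tilde O(\sqrt T)$ | $\tilde O(\sqrt T)$ | $\tilde O(\sqrt T)$ |
| Theorem 1 | convex | $\delta$ | $O(\sqrt{T/\delta})$ | $O(1)$ | $O(\log T)$ |
| Theorems 1 and 5 | convex | $\lesssim T/R^2$ | $O(R)$ | $O(T/R)$ | $\Theta(T/R)$ |
| Theorem 2 ($l\le 0$ always) | convex | constant, robust | $O(\sqrt T)$ | $O(1)$ | $O(\log^2T)$ |
| Theorem 3 | strongly convex | none | $O(\log^2T)$ | $O(\log^2T)$ | $O(\log^2T)$ |

*Table 1: Our results and the closest earlier ones.*

Our algorithms evaluate exact expectations of solutions of convex programs. They are much heavier than those of [1], and we make no claim about running time.

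### 1.1 Related work

**Online Nonstochastic Control:** Disturbance-action policies and the reduction to online learning come from [2]. Simchowitz [7] proved polylogarithmic regret for strongly convex costs and adversarial noise without constraints. Theorem 3 uses his idea of measuring policy movement through its effect on the trajectory, together with the log-determinant argument of [20]. For known static constraints, [5, 6] obtain $\tilde O(\sqrt T)$ regret and exact safety using buffer zones. Our speed limiter is a form of reference governor [19].

**Online Learning with Constraints:** Without memory, Sinha and Vaze proved $O(\sqrt T)$ regret with $O(\sqrt T\log T)$ hard violation [8], and a trade-off of the form $(\tilde O(R),\tilde O(T/R))$ in fixed dimension [9]. Slater's condition was used in [13] to reduce polynomial violation bounds, and [10] goes below $\sqrt T$ in the plane. The works [11, 12] obtain $O(\sqrt T)$ for both metrics with convex losses and $O(\log T)$ with strongly convex losses. The latter bound does not apply here, since strongly convex control costs need not be strongly convex in the policy. Constraints with memory are treated in [3, 4].

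**Chasing and Movement Costs:** Our solver follows a variant of the functional Steiner point [14, 15]. It averages regularized leaders under a perturbation [17]. Laplace perturbations and the identity behind Lemma 2(b) were used for nested chasing in [16]. The observation that a rising constrained optimum gives the learner credit appears in [12], and Theorem 6 adapts the stop-or-continue lower bound of that paper. Theorem 5 builds on the $T/S$ regret barrier under a movement budget $S$ [18].

## 2 Online Nonstochastic Control with Constraints

The matrices $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$, the horizon $T\ge2$ and the function $l$ are known. The disturbances lie in a known set $\mathcal W$ with $\|w\|\le W$ on $\mathcal W$. We set $x_1=0$, and $w_t=0$ for $t\le0$. In round $t$ the learner sees $x_t$, applies $u_t$, and then receives the functions $c_t$ and $d_t$. We write $z_t=(x_t,u_t)$.

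### 2.1 Preliminaries

A controller $K$ is *$(\kappa,\rho)$-strongly stable* if $A-BK=U\Gamma U^{-1}$ with $\|K\|,\|U\|,\|U^{-1}\|\le\kappa$ and $\|\Gamma\|\le\gamma:=1-\rho$, where $0<\rho<1$. One such $K$ is given.

**Definition 1 (Disturbance-action policies).** Fix $a\ge2\kappa^3$ and let
$$\mathcal M=\{(M^{[1]},\dots,M^{[T]}):\ M^{[i]}\in\mathbb R^{m\times n},\ \|M^{[i]}\|\le a\gamma^{i-1}\}.$$
Playing $M_t\in\mathcal M$ in round $t$ means applying $u_t=-Kx_t+\sum_iM_t^{[i]}w_{t-i}$.

This class contains the finite-memory class of [1]. It also contains every $(\kappa,\rho)$-strongly stable linear controller $K'$ exactly, through $M^{[i]}=(K-K')(A-BK')^{i-1}$. All trajectories generated by weights in $\mathcal M$ stay in a ball $\mathcal Z$ whose radius does not depend on $T$.

**Assumption 1.** The functions $c_t,d_t,l$ are convex, and they are $G$-Lipschitz on $\mathcal Z$.

Let $z_t(M)=(x_t(M),u_t(M))$ be the trajectory of the fixed policy $M$ under the realized disturbances. It is affine, $z_t(M)=z_t(0)+Y_tM$, and it is known in round $t$. Put
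$$\phi_t=\max\{d_t,l\},\qquad f_t(M)=c_t(z_t(M)),\qquad g_t(M)=\phi_t(z_t(M)).$$
We always assume that $\Omega=\{M\in\mathcal M:g_t(M)\le0\ \forall t\}$ is nonempty. The instance has *margin $\delta$* if some $M\in\mathcal M$ satisfies $g_t(M)\le-\delta$ for all $t$. This is the Slater condition of [1]. The policy attaining the margin is unknown.

**Regret:** We use
$$\mathcal R(T)=\sum_{t=1}^Tc_t(z_t)-\min_{M\in\Omega}\sum_{t=1}^Tf_t(M).$$
This is at least the *linear regret*, which compares only with feasible strongly stable linear controllers. Our lower bounds hold for linear regret.

**Constraint Violation:** We use
$$\mathcal V^{hard}(T)=\sum_{t=1}^T\phi_t^+(z_t),\qquad \mathcal V^{soft}(t)=\sum_{s=1}^t\phi_s(z_s).$$
These dominate the corresponding quantities for $d_t$ alone.

**Notation.** We view $M$ as a vector $(M_k)$ and write $|M|=\sum_k|M_k|$. If coordinate $k$ lies in block $i$, let $b_k=a\gamma^{i-1}$, so that $|M_k|\le b_k$ on $\mathcal M$. Define
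$$D=\frac{2mna}{\rho}\ge2\sum_kb_k,\qquad \Lambda=\frac{mn\sqrt a}{1-\sqrt\gamma}\ge\sum_k\sqrt{b_k}.$$
Unrolling the dynamics gives $\|Y_tv\|\le L_z|v|$, where $L_z=W(1+(1+\kappa)\kappa^2\|B\|/\rho)$. Finally, let
$$C_1=\frac{1+(1+\kappa)\kappa^2\|[A\ B]\|/\gamma}{\rho},\qquad L=\max\{1,GC_1L_z\},\qquad\beta=LD\ge1.$$
In the norm $|\cdot|$, the set $\mathcal M$ has diameter at most $D$, and $f_t,g_t$ are $L$-Lipschitz on it. Constants written $C$ or hidden in $O(\cdot)$ in our theorems depend only on $A,B,\kappa,\rho,a,W,G$, and on $\alpha$ when the costs are $\alpha$-strongly convex. They do not depend on $T$, $R$ or $\delta$.

## 3 Constrained Online Nonstochastic Control Algorithm

We keep the outer loop COCA of [1]. In round $t$ it recovers $w_{t-1}$, plays $M_t$, forms $f_t$ and $g_t$, and asks a solver for $M_{t+1}$. The solvers are new.

### 3.1 COCA with COCO-Leader Solver

Let $\xi$ have independent coordinates with densities $\frac12\sqrt{b_k}\,e^{-\sqrt{b_k}|s|}$. Call $F$ *admissible* if it is continuous and strictly convex on a nonempty compact convex set $\operatorname{dom}F\subseteq\mathcal M$, and equals $+\infty$ elsewhere. Its conjugate $F^*(y)=\max_M\{\langle y,M\rangle-F(M)\}$ is then differentiable, and $\nabla F^*(y)$ is the unique maximizer. For $\sigma>0$ define
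$$\Phi(F,\sigma)=\mathbb E\,F^*(\sigma\xi),\qquad p(F,\sigma)=\mathbb E\,\nabla F^*(\sigma\xi)\in\operatorname{dom}F.$$
Let $r(M)=\frac12\sum_kM_k^2/b_k$, which lies in $[0,D]$ on $\mathcal M$. Let $\iota_S$ be $0$ on $S$ and $+\infty$ outside $S$.

> **COCO-Leader**$(R,\mathcal K,\mathcal A_1)$
>
> **Input:** $R\in[1,T]$ and nonempty compact convex sets $\mathcal A_1\subseteq\mathcal K\subseteq\mathcal M$. By default $\mathcal A_1=\mathcal K=\mathcal M$.
>
> **Initialize:** $\theta=R/T$, $\ \delta_R=2L\beta T/R^2$, $\ F_1=Rr+\iota_{\mathcal K}$, $\ \sigma_1=R$.
>
> **Decision:** Let $X_t=p(F_t,\sigma_t)$. If $\mathcal A_t\neq\emptyset$, let $Z_t=p(r+\iota_{\mathcal A_t},1)$ and output $P_t=(1-\theta)X_t+\theta Z_t$. Otherwise output $P_t=X_t$.
>
> **Update:** With $F_t'=F_t+\iota_{\{g_t\le0\}}$, set
> $$\sigma_{t+1}=\sigma_t+\frac{\Phi(F_t,\sigma_t)-\Phi(F_t',\sigma_t)}{2\Lambda},\qquad F_{t+1}=F_t'+f_t,\qquad\mathcal A_{t+1}=\mathcal A_t\cap\{g_t\le-\delta_R\}.$$

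COCA plays $M_t=P_t$. A constraint that moves the leader $X_t$ also lowers $\Phi$, which earns regret credit. Half of that credit is spent on more smoothing, so later constraints move $X_t$ less. The anchor $Z_t$ tracks the unknown Slater policy, and mixing it in creates slack that absorbs the transients caused by learning.

**Theorem 1.** *Under Assumption 1, for every $R\in[\sqrt T,T]$, COCA with COCO-Leader achieves*
$$\mathcal R(T)=O(R),\qquad\mathcal V^{hard}(T)=O(T/R).$$
*If the instance has margin $\delta\ge2L\beta T/R^2$, then also*
$$\mathcal V^{hard}(T)=O\big(\log(2+T/R)\big),\qquad\mathcal V^{soft}(t)\le C-\frac{t}{2R}\quad\forall t\le T.$$

**Remark 1.** For known $\delta\in[2L\beta/T,1]$, take $R=\sqrt{2L\beta T/\delta}$. For an unknown constant margin, $R=\sqrt T\log T$ works for all large $T$, and its regret is still below the $\sqrt T\log^3T$ of COCA-Soft. All our upper bounds hold for every realized sequence, so the adversary may be adaptive.

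### 3.2 COCA with COCO-Safe Solver

Theorem 1 already bounds the cumulative violation of $l$. A guarantee for every round needs more than feasibility along the realized disturbances.

**Proposition 1.** *Consider $x_{t+1}=u_t+w_t$ with $l(x,u)=x^2-6$. For every controller and every $3\le t\le T$, there is an instance with margin $2$ on which $l(z_t)\ge3$ with probability at least $1/2$.*

*Proof.* Take $c_s=0$ and $d_s=-2$ for all $s$. Let $w_{t-2}=2$ and $w_{t-1}=\pm3$, with all other disturbances zero. Both $u_s=\mp x_s/2$ and $u_s=\mp w_{s-1}/2$ keep $|x_s|\le2$ throughout. The learner chooses $u_{t-1}$ before seeing the sign, and $|u_{t-1}\pm3|\ge3$ for at least one sign. ∎

Thus the $o(1)$ anytime bounds in [1, Theorems 1 and 2] require an additional hypothesis. Their analysis treats $l(z_t(M))$ as a fixed function of $M$, although it depends on the disturbances. Following [5, 6], we use the robust constraint
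$$h(M)=\sup\{l(z_t(M)):\ t\le T,\ w_1,\dots,w_{T-1}\in\mathcal W\}.$$
It is convex, Lipschitz and known in advance.

**Assumption 2.** For a known $\delta\in(0,1]$, some $M^\circ\in\mathcal M$ satisfies $h(M^\circ)\le-\delta$ and $g_t(M^\circ)\le-\delta$ for all $t$.

The next solver follows $P_t$ at a speed proportional to its static slack, and it builds up slack when it falls behind.

> **COCO-Safe**
>
> **Initialize:** $\eta=\rho\delta/(8L(1+D))$ and $R=\sqrt{2\beta T/\eta}$. Run COCO-Leader$(R,\{h\le0\},\{h\le-\delta\})$. Let $\mathcal G=\{\theta(1+\eta)^k:k=0,1,\dots\}\cap(0,1]$, $\ N_1=P_1$ and $\lambda_1=\theta$.
>
> **Decision:** Output $M_t=N_t+(\lambda_t-\theta)(Z_1-N_t)$.
>
> **Update:** If $|P_{t+1}-N_t|\le\eta\lambda_t$, set $N_{t+1}=P_{t+1}$ and move $\lambda$ one step down in $\mathcal G$, if possible. Otherwise call round $t$ *lagging*, move $N$ a distance $\eta\lambda_t$ along the segment toward $P_{t+1}$, and move $\lambda$ one step up in $\mathcal G$, if possible.

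**Theorem 2.** *Under Assumptions 1 and 2, for $T\ge8\beta/\eta$, COCA with COCO-Safe has regret $O(\sqrt{T/\delta})$ against $\Omega\cap\{h\le0\}$, and*
$$l(z_t)\le0\ \ \forall t\le T,\qquad\mathcal V^{hard}(T)=O(\delta^{-1}\log^2T),\qquad\mathcal V^{soft}(T)\le C\delta^{-1}\log^2T-\frac{T}{2R}.$$

For fixed $\delta$, the last bound is negative for all large $T$. The proof is in Appendix D.

### 3.3 COCA with Strongly Convex Costs

**Theorem 3.** *Under Assumption 1, suppose every $c_t$ is $\alpha$-strongly convex on $\mathcal Z$ with $\alpha>0$. For every $R\in[1,T]$, COCA with COCO-Leader achieves*
$$\mathcal R(T)=O\big(R+\log^2(2+T/R)\big),\qquad\mathcal V^{hard}(T)=O\big(\log^2(2+T/R)\big).$$

**Remark 2.** With $R=1$, both bounds are $O(\log^2T)$, compared with $O(\sqrt T\log^3T)$ in [1, Theorem 3]. No margin and no i.i.d. noise are needed, and the algorithm does not use $\alpha$.

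### 3.4 A Roadmap to Prove Theorems 1, 2, and 3

For a nonnegative sequence $(\mu_t)$, write $\bar\mu_t=\rho\sum_{s\le t}\gamma^{t-s}\mu_s$. Then $\bar\mu_t\le\max_s\mu_s$ and $\sum_{s\le t}\bar\mu_s\le\sum_{s\le t}\mu_s$. The following lemma, proved in Appendix B, compares the true trajectory with that of the *next* policy.

**Lemma 1.** *For any $M_1,\dots,M_{T+1}\in\mathcal M$, let $\mu_t=\|Y_t(M_{t+1}-M_t)\|$. Then $\|z_t-z_t(M_{t+1})\|\le C_1\bar\mu_t$.*

With $\nu_t=|M_{t+1}-M_t|$, this gives
$$c_t(z_t)\le f_t(M_{t+1})+GC_1\bar\mu_t,\qquad\phi_t(z_t)\le g_t(M_{t+1})+GC_1\bar\mu_t,\qquad GC_1\bar\mu_t\le L\bar\nu_t.\tag{1}$$
It remains to control the loss of $M_{t+1}$, its constraint value, and the movement.

## 4 Theoretical Analysis of COCO-Leader

**Theorem 4.** *Suppose $\Omega\cap\mathcal K\ne\emptyset$. Under Assumption 1, COCO-Leader has the following properties.*

1. *$\sum_{t=1}^T(f_t(P_{t+1})-f_t(M))\le CR$ for every $M\in\Omega\cap\mathcal K$.*
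2. *$g_t(P_{t+1})\le0$. If $\mathcal A_{t+1}\neq\emptyset$, then $g_t(P_{t+1})\le-2L\beta/R$.*
3. *$|P_{t+1}-P_t|\le\beta/R+J_t$, where $J_t\ge0$ and $\sum_{s\le t}J_s\le C\log(2+t/R)$ for all $t\le T$.*
4. *If the costs are $\alpha$-strongly convex with $\alpha>0$, then $\sum_{t=1}^T\|Y_t(P_{t+1}-P_t)\|\le C\log^2(2+T/R)$.*

The proof is in Appendix C.

*Proof of Theorem 1.* Part 3 gives $\sum_t\nu_t=O(T/R)$. Summing (1) and using parts 1 and 2 gives $\mathcal R(T)=O(R+T/R)=O(R)$ and $\mathcal V^{hard}(T)=O(T/R)$.

If $\delta\ge\delta_R$, the Slater policy lies in every $\mathcal A_t$. Then (1) and parts 2 and 3 give
$$\phi_t(z_t)\le-\frac{2L\beta}R+\frac{L\beta}R+L\bar J_t\le L\bar J_t-\frac1R.$$
Hence $\mathcal V^{hard}(T)\le L\sum_tJ_t=O(\log(2+T/R))$. Also $\mathcal V^{soft}(t)\le C\log(2+t/R)-t/R\le C'-t/(2R)$. ∎

*Proof of Theorem 3.* Sum the first two inequalities of (1), taking positive parts in the second, and apply parts 1, 2 and 4. ∎

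## 5 Lower Bounds

The following results hold for arbitrary causal controllers. For randomized controllers with integrable inputs, regret and violation are taken in expectation. The proofs are in Appendix E.

**Theorem 5.** *There is a system with $n=1$ and $m=2$ for which the following holds with $G=2$. Let $R\ge\sqrt T$ and $0\le\delta\le T/(145R^2)$. If a controller has linear regret at most $R$ on all instances with margin $\delta$, then on one of them*
$$\mathcal V^{hard}(T)\ge\frac{T}{145R}-6.$$

**Remark 3.** Theorems 1 and 5 locate the threshold at $R\asymp\sqrt{T/\delta}$. For small $\delta$, increasing the regret budget by a constant factor across it lowers the optimal hard violation from order $\sqrt{\delta T}$ to $O(\log(2+\delta T))$.

**Theorem 6.** *For every $\varepsilon\in(0,1)$ there are a system, a set $\mathcal W$ and a static constraint $l$ for which the following holds with $G=5$. Let $R\ge1$, and let $\ell=\log(T/R)$ be sufficiently large. Suppose a controller has linear regret at most $R$ on all instances satisfying Assumption 2 with $\delta=1/2$. Then its worst-case hard violation on these instances is at least $\ell^{1-\varepsilon}$. If it never violates $l$, the worst-case hard violation is at least $\ell^{2-\varepsilon}$.*

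The set $\mathcal W$ in the construction is a singleton, so the benchmarks of Theorems 1 and 2 coincide there.

## 6 Conclusions

Hard violation in nonstochastic control can be made logarithmic once the regret budget reaches order $\sqrt{T/\delta}$, and it is of order $T/R$ below that level. Exact static safety raises the optimal exponent of the logarithm from one to two. Three questions remain open: the exact logarithmic rates in a fixed dimension, the optimality of Theorem 3, and whether first-order solvers can match these guarantees.

## Appendix A. Auxiliary Lemma for the Solver

**Lemma 2.** *Let $F\le F'$ be admissible and let $0<\sigma\le\sigma'$.*

- *(a) $-\min F\le\Phi(F,\sigma)\le-\min F+\Lambda\sigma$, and $\Phi(F,\sigma')\le\Phi(F,\sigma)+\Lambda(\sigma'-\sigma)$.*
- *(b) $|p(F',\sigma)-p(F,\sigma)|\le\Lambda\,(\Phi(F,\sigma)-\Phi(F',\sigma))/\sigma$.*
- *(c) $|p(F,\sigma')-p(F,\sigma)|\le2\Lambda^2(\sigma'-\sigma)/\sigma$.*

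*Proof.* Let $\omega(y)=\sum_kb_k|y_k|$. Then $|F^*(y)-F^*(y')|\le\omega(y-y')$ and $\mathbb E\,\omega(\xi)=\sum_k\sqrt{b_k}\le\Lambda$. Since $F^*(0)=-\min F$, these facts give the upper bounds in (a). Jensen's inequality gives the lower bound.

Since $F^*$ grows at most linearly, integration by parts in $\xi_k$ gives
$$p_k(F,\sigma)=\frac{\sqrt{b_k}}\sigma\,\mathbb E\big[\operatorname{sgn}(\xi_k)F^*(\sigma\xi)\big].\tag{2}$$
As $F^*-F'^*\ge0$, the $k$th coordinate of the difference in (b) is at most $\sqrt{b_k}\,(\Phi(F,\sigma)-\Phi(F',\sigma))/\sigma$ in absolute value. Summing over $k$ proves (b).

For (c), let $\psi_\sigma=(F^*(\sigma\xi)-F^*(0))/\sigma$, so that $|\psi_\sigma|\le\omega(\xi)$. Since $\mathbb E\operatorname{sgn}(\xi_k)=0$, equation (2) reads $p_k(F,\sigma)=\sqrt{b_k}\,\mathbb E[\operatorname{sgn}(\xi_k)\psi_\sigma]$. Moreover,
$$|\psi_{\sigma'}-\psi_\sigma|=\frac{|F^*(\sigma'\xi)-F^*(\sigma\xi)-(\sigma'-\sigma)\psi_\sigma|}{\sigma'}\le\frac{2(\sigma'-\sigma)\,\omega(\xi)}{\sigma}.$$
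Take expectations and sum over $k$. ∎

## Appendix B. Proof of Lemma 1

Let $e_t=x_t-x_t(M_t)$, so $e_1=0$. The learner and the fixed policy $M_t$ use the same disturbance term in round $t$. Hence $u_t-u_t(M_t)=-Ke_t$ and $x_{t+1}-x_{t+1}(M_t)=(A-BK)e_t$. Since $x_{t+1}(M)=[A\ B]z_t(M)+w_t$, we get
$$e_{t+1}=(A-BK)e_t+[A\ B]\,Y_t(M_t-M_{t+1}).$$
Strong stability gives $\|e_t\|\le\kappa^2\|[A\ B]\|\sum_{s<t}\gamma^{t-1-s}\mu_s$. Therefore
$$\|z_t-z_t(M_{t+1})\|\le(1+\kappa)\|e_t\|+\mu_t\le C_1\bar\mu_t.\qquad∎$$

## Appendix C. Proof of Theorem 4

All $F_t$ and $F_t'$ are admissible, because their domains contain $\Omega\cap\mathcal K$. Write $\Phi_t=\Phi(F_t,\sigma_t)$ and $X_t'=p(F_t',\sigma_{t+1})$. Since $F_t'\ge F_t$, the sequence $\sigma_t$ is nondecreasing.

**Regret bound.** The update gives $\Phi(F_t',\sigma_t)=\Phi_t-2\Lambda(\sigma_{t+1}-\sigma_t)$. By Lemma 2(a),
$$\Phi(F_t',\sigma_{t+1})\le\Phi_t-\Lambda(\sigma_{t+1}-\sigma_t).$$
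Evaluating at the maximizer for $F_{t+1}$ shows that $F_{t+1}^*(y)\le F_t'^*(y)-f_t(\nabla F_{t+1}^*(y))$. Put $y=\sigma_{t+1}\xi$, take expectations, and apply Jensen's inequality to $f_t$. This gives
$$\Phi_{t+1}\le\Phi_t-\Lambda(\sigma_{t+1}-\sigma_t)-f_t(X_{t+1}).$$
By Lemma 2(a), $\Phi_1\le\Lambda R$, and $\Phi_{t+1}\ge-DR-\sum_{s\le t}f_s(M)$ for $M\in\Omega\cap\mathcal K$. Summing yields
$$\sum_{s\le t}\big(f_s(X_{s+1})-f_s(M)\big)+\Lambda\sigma_{t+1}\le(2\Lambda+D)R.\tag{3}$$
Since $f_t(P_{t+1})\le f_t(X_{t+1})+LD\theta$ and $\theta T=R$, part 1 follows.

**Constraint bound.** We have $X_{t+1}\in\operatorname{dom}F_{t+1}\subseteq\{g_t\le0\}$. If $\mathcal A_{t+1}\neq\emptyset$, then $g_t(Z_{t+1})\le-\delta_R$. Convexity and $\theta\delta_R=2L\beta/R$ give part 2.

**Movement caused by constraints.** Each summand in (3) is at least $-LD$, so $\sigma_{t+1}\le C(R+t)$. Lemma 2(b) and (c) give
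$$|X_t'-X_t|\le\min\Big\{D,\ 4\Lambda^2\frac{\sigma_{t+1}-\sigma_t}{\sigma_t}\Big\}\le C\log\frac{\sigma_{t+1}}{\sigma_t},$$
where we used $\min\{1,x\}\le2\log(1+x)$ for $x\ge 0$. Thus $\sum_{s\le t}|X_s'-X_s|\le C\log(2+t/R)$.

By Lemma 2(b), the movement of the anchor telescopes. By Lemma 2(a), its total is at most $\Lambda(\Lambda+D)$.

If $\mathcal A_{t+1}\neq\emptyset$, then $P_{t+1}-P_t=(1-\theta)(X_{t+1}-X_t)+\theta(Z_{t+1}-Z_t)$. If $\mathcal A_t=\emptyset$, then $P_{t+1}-P_t=X_{t+1}-X_t$. At most one round is in neither case, and there the movement is at most $D$. So we can write
$$P_{t+1}-P_t=\chi_t(X_{t+1}-X_t')+I_t,\qquad\chi_t\in[0,1],\tag{4}$$
where $J_t:=|I_t|$ satisfies $\sum_{s\le t}J_s\le C\log(2+t/R)$.

**Movement caused by costs.** Let $\alpha\ge0$ be a common strong convexity modulus of the costs, and put
$$Q_t=R\operatorname{diag}(1/b_k)+\alpha\sum_{s\le t}Y_s^\top Y_s.$$
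Then $F_{t+1}(M)-\frac12M^\top Q_tM$ is convex. Fix $y$, and let $M'=\nabla F_t'^*(y)$, $M''=\nabla F_{t+1}^*(y)$ and $v=M''-M'$. The functions $F_t'$ and $F_{t+1}$ have the same domain. Strong convexity at the minimizer $M''$, followed by optimality of $M'$, gives
$$\tfrac12v^\top Q_tv\le f_t(M')-f_t(M'')\le G\|Y_tv\|\le L|v|.\tag{5}$$
By Cauchy–Schwarz, $|v|^2\le\frac D2\sum_kv_k^2/b_k$, so the left side of (5) is at least $R|v|^2/D$. Thus $|v|\le\beta/R$. Averaging over $y=\sigma_{t+1}\xi$ gives $|X_{t+1}-X_t'|\le\beta/R$. With (4), this proves part 3.

Now let $\alpha>0$ and $\tau_t=\operatorname{tr}(Y_tQ_t^{-1}Y_t^\top)$. By (5),
$$\|Y_tv\|^2\le\tau_t\,v^\top Q_tv\le2G\tau_t\|Y_tv\|.$$
Averaging gives $\|Y_t(X_{t+1}-X_t')\|\le2G\tau_t$. Concavity of $\log\det$ gives $\alpha\tau_t\le\log\det Q_t-\log\det Q_{t-1}$. Every column of $Y_t$ has norm at most $L_z$, so Hadamard's inequality yields
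$$\alpha\sum_{t=1}^T\tau_t\le mn\sum_{i\ge1}\log\Big(1+\frac{\alpha L_z^2a\gamma^{i-1}T}R\Big)\le C\log^2(2+T/R).$$
The last step holds because the first $O(\log(2+T/R))$ terms are each $O(\log(2+T/R))$, and the remaining terms sum to $O(1)$. With (4) and $\|Y_tI_t\|\le L_zJ_t$, this proves part 4. ∎

## Appendix D. Proof of Theorem 2

The parameters satisfy $R\ge\sqrt T$, $\ \theta\le1/2$, $\ \eta\theta=2\beta/R$ and $\delta_R=L\eta\le\delta$. Hence $M^\circ\in\mathcal A_t$ for all $t$, and $h(P_t)\le-\theta\delta$.

**Static safety.** Each $N_t$ is a convex combination of $P_1,\dots,P_t$, and $h(Z_1)\le-\delta$. By convexity,
$$h(M_t)\le-\delta\big(\lambda_t-\theta(\lambda_t-\theta)\big)\le-\delta\lambda_t/2.$$
The updates give $|N_{t+1}-N_t|\le\eta\lambda_t$ and $|\lambda_{t+1}-\lambda_t|\le\eta\lambda_t$, so $\nu_t\le(1+D)\eta\lambda_t$. Also $\lambda_s\le(1+\eta)^{t+1-s}\lambda_{t+1}$ for $s\le t$, and $\gamma(1+\eta)\le1-\rho/2$. Summing the geometric series,
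$$L\bar\nu_t\le4L(1+D)\eta\lambda_{t+1}\le\delta\lambda_{t+1}/2.$$
Lemma 1 now gives $l(z_t)\le h(M_{t+1})+L\bar\nu_t\le0$.

**Tracking error.** Let $e_t=|N_t-P_t|$ and $J=\sum_{t\le T}J_t$. Let $k^*$ be the number of steps from the bottom to the top of $\mathcal G$, so $k^*\le2\eta^{-1}\log(T/R)$.

We have $e_1=0$, and $e_{t+1}=0$ after a non-lagging round. In a lagging round, part 3 of Theorem 4 and $\beta/R\le\eta\lambda_t/2$ give
$$e_{t+1}\le e_t+J_t-\eta\lambda_t/2.\tag{6}$$
Every maximal run of lagging rounds starts with $e=0$. Summing (6) over the runs gives
$$\sum_{t\text{ lagging}}\lambda_t\le2J/\eta.\tag{7}$$

Within a run, $e_{t+1}$ is at most the sum of $J_s$ over that run, and $\lambda_t<\max\mathcal G$ in at most $k^*$ rounds. In the other rounds of the run, $\lambda_t\ge1/2$, so $e_{t+1}\le D\le2D\lambda_t$. By (7),
$$\sum_{t\le T+1}e_t\le k^*J+4DJ/\eta.$$

A non-lagging round with $\lambda_t>\theta$ is a descent in $\mathcal G$. Match it with the latest earlier ascent across the same step of $\mathcal G$. That ascent is a lagging round whose value of $\lambda$ is at least $\lambda_t/2$, and the matching is injective. By (7), $\sum_{t\le T}(\lambda_t-\theta)\le6J/\eta$.

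Let $E_t=|M_t-P_t|\le e_t+D(\lambda_t-\theta)$. Combining these estimates with $\lambda_{T+1}\le1$,
$$E:=\sum_{t\le T+1}E_t=O\big(\delta^{-1}\log^2(2+T/R)\big).$$

**Regret and violation.** Replacing $P_{t+1}$ by $M_{t+1}$ changes $f_t$ and $g_t$ by at most $LE_{t+1}$. Also $\nu_t\le|P_{t+1}-P_t|+E_t+E_{t+1}$. By (1), each cumulative bound in the proof of Theorem 1 therefore increases by at most $3LE$. This gives both violation bounds. Since $2\le T/R\le\sqrt{\delta T}$ and $\log^2(2+x)=O(x)$ for $x\ge2$, we have $E=O(\sqrt{T/\delta})$. The regret bound follows. ∎

## Appendix E. Proofs of the Lower Bounds

It suffices to treat deterministic controllers, by the mean-policy argument of [12, Lemma 4.3]. Given the past disturbances and functions, replace a randomized input by its mean. The dynamics are linear, so the new trajectory is the mean trajectory. By Jensen's inequality, its values of $c_t$, $\phi_t^+$ and $l$ are at most the original expected values on every fixed instance.

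### E.1 Proof of Theorem 5

Let $H=\lceil144R^2/T\rceil\le145R^2/T$, so that $H\delta\le1$. If $H>T$, the claimed bound is negative, so assume $H\le T$.

Write $u=(u',u'')$, and let $x_{t+1}=u_t'+w_t$ with $w_t\equiv1$. Form $\lfloor T/H\rfloor$ consecutive blocks of length $H$. On each block, let $\zeta_t$ equal one uniform random sign, independently across blocks. Set $\zeta_t=0$ afterwards. Take $l\equiv-1$ and
$$c_t=|u''|+\zeta_t(x-1),\qquad d_t=|u'+1-x|-\delta u''-2^{2-t}.$$

**The benchmark.** The controllers used here are $(1,1/2)$-strongly stable. The controller $u=(0,x)$ has $d_1=-1$ and $d_t\le-\delta$ for $t\ge2$, so the instance has margin $\delta$.

For $k\in\{-1/2,1/4\}$, the controller $u=(kx,0)$ has $x_t=(1-k^{t-1})/(1-k)$. It is feasible because $|x_{t+1}-x_t|\le2^{1-t}$. Its values $x_t-1$ converge to $-1/3$ and $1/3$ respectively, with total deviation at most $2$. By Khintchine's inequality, a sum of $j$ independent uniform signs has expected absolute value at least $\sqrt{j/2}$. So the expected cost of the better of these two controllers is at most
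$$2-\frac H3\sqrt{\lfloor T/H\rfloor/2}\le2-\frac{\sqrt{TH}}6.$$

**The learner.** Let $U=\sum_t|u_t''|$ and $S=\sum_t|x_{t+1}-x_t|$. The form of $d_t$ gives
$$S\le\mathcal V^{hard}(T)+\delta U+4.$$
The state at the start of a block is independent of that block's sign. Within the block, the state differs from its starting value by at most the movement in the block. Hence $\mathbb E\sum_t\zeta_t(x_t-1)\ge-H\,\mathbb ES$. Since $H\delta\le1$, the learner's expected cost is at least
$$\mathbb E[U-HS]\ge-H\,\mathbb E\mathcal V^{hard}(T)-4H.$$

Combining the two estimates gives $R+H\,\mathbb E\mathcal V^{hard}(T)\ge\sqrt{TH}/6-6H$. Since $R\le\sqrt{TH}/12$,
$$\mathbb E\mathcal V^{hard}(T)\ge\frac1{12}\sqrt{T/H}-6\ge\frac T{145R}-6.$$
Some choice of signs attains this bound. ∎

### E.2 Proof of Theorem 6

Fix an integer $n_0>1+4/\varepsilon$. The state is $(q,y,s,s')\in\mathbb R^{n_0}\times\mathbb R^3$ and the input is $u=(u^q,u^y)\in\mathbb R^{n_0}\times\mathbb R$. Let
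$$(q,y)_{t+1}=u_t,\qquad s_{t+1}=1,\qquad s'_{t+1}=s_t,\qquad l=\|u-(q,y)\|-y-2(1-s').$$
The constant $1$ comes from the disturbance, and $\mathcal W$ is the corresponding singleton.

For $\|e\|\le1$, consider the linear controller $u=se$. It is $(3,1/2)$-strongly stable, with $U$ scaling the coordinate $s$ by $1/3$. It plays $u_t=e$ for $t\ge2$. It has $l\le-1$ for $t\le2$ and $l=-e^y$ for $t\ge3$.

Set
$$\Delta=\ell^{-\varepsilon/2},\qquad\chi=36/\Delta,\qquad k=\Big\lfloor\frac{\ell}{4\log\chi}\Big\rfloor,\qquad N=\Big\lfloor\frac T{3k}\Big\rfloor,\qquad\lambda_j=\frac{\chi^jR}N.$$
For large $\ell$, we have $k=\Theta(\ell/\log\ell)$, $\ N\ge T/(6k)\ge\ell$, and $\lambda_k\le6ke^{-3\ell/4}\le e^{-\ell/2}$.

A maximal $\sqrt{2\Delta}$-separated subset of the unit sphere has $\Omega(\Delta^{-(n_0-1)/2})$ points, which exceeds $k$ for large $\ell$. So there are unit vectors $v_1,\dots,v_k$ with $\langle v_i,v_j\rangle\le1-\Delta$ for $i\ne j$.

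**The instance.** The default functions are $c_t=0$ and $d_t=-1$. Starting in round $3$, run $k$ phases of $2N$ rounds each. In phase $j$, use
$$c_t=\lambda_j\|u^q-v_j\|+|u^y|.$$
Let $t_j$ be the earliest of the first $N$ rounds of the phase in which $c_t(z_t)\le\lambda_j\Delta/4$. From round $t_j$ to the end of the phase, use
$$d_t=\langle v_j,u^q\rangle-1+\Delta.$$
If no such round occurs, return to the defaults permanently after those $N$ rounds. The controller is deterministic and sees $d_t$ only after acting, so this defines a fixed instance. The controller with $e=(0,1)$ verifies Assumption 2 with $\delta=1/2$.

**Every $t_j$ exists.** Suppose phase $j$ is the first without such a round. The controller with $e=(v_j,0)$ is then feasible, and its total cost is at most
$$4N\sum_{i<j}\lambda_i\le8\chi^{j-1}R.$$
The learner pays more than $N\lambda_j\Delta/4=9\chi^{j-1}R$. Its linear regret exceeds $R$, a contradiction.

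**Violation.** At time $t_j$ we have $\|u^q-v_j\|\le\Delta/4$, so $d_{t_j}(z_{t_j})\ge3\Delta/4$. For large $\ell$,
$$\mathcal V^{hard}(T)\ge3k\Delta/4\ge\ell^{1-\varepsilon}.$$

Now suppose $l$ is never violated. For $2\le t<T$, the inequality $l(z_{t+1})\le0$ reads $\|u_{t+1}-u_t\|\le u_t^y$. In particular, $|u^y|$ at most doubles in each round. Since $|u_{t_j}^y|\le e^{-\ell/2}\Delta/4$, we get
$$\|u_{t_j+i}-u_{t_j}\|\le2^ie^{-\ell/2}\Delta/4\le\Delta/4\qquad\text{for }0\le i\le\ell/2.$$
These rounds lie in phase $j$ because $N\ge\ell$, and each has $d_t(z_t)\ge\Delta/2$. For large $\ell$,
$$\mathcal V^{hard}(T)\ge k\ell\Delta/4\ge\ell^{2-\varepsilon}.\qquad∎$$
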